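# Sequential First Price Auctions Are Asymptotically Efficient in Thick Markets with Uncertain Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential first price auctions keep a constant fraction of the optimal welfare when bidders are unit-demand and have independent types (Syrgkanis and Tardos 2012). For slightly richer valuations they can lose almost all of it. We show that the loss vanishes in thick markets. Suppose that each of $m$ goods is sold in $k$ copies, one auction per copy, that each bidder is independently absent with probability $\delta$, and that losing bids are not disclosed.

For unit-demand bidders with independent types, every Bayes-Nash equilibrium obtains a $1-O(1/\sqrt{\delta k})$ fraction of the optimal welfare, in any order of sale. The dependence on $k$ is optimal. If the goods are sold in rotation, the types may be arbitrarily correlated, at an additional loss of $O(\sqrt{\log(m+1)/k})$. In such markets simultaneous item auctions can be limited to an $8/9+o(1)$ fraction.

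We also treat arbitrary monotone valuations over bundles of at most $d$ distinct goods, including complements. For fixed $d$ and $\delta$ the price of anarchy tends to 1 if the seller delays announcing results and secretly withholds a vanishing fraction of the copies. This holds for independent types. It also holds for $n$ bidders with correlated types, if supply is spread evenly over time and $\log(nm)=o(k^{1/3})$.

## 1 Introduction

Auction houses, wholesale markets and online marketplaces sell many nearly identical lots one after another. It is natural to expect such a market to approach the competitive outcome as it grows. The existing theory of sequential auctions does not say this. Syrgkanis and Tardos [18] proved that the Bayes-Nash price of anarchy of sequential first price auctions is at most $2e/(e-1)\approx 3.16$ for unit-demand bidders with independent types. That bound does not improve with the supply, and it does not cover correlated types in general matching markets. Beyond unit demand the price of anarchy is unbounded, even with full information [7, 14].

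The usual argument for large markets is that one bid barely moves the clearing price. This argument is not available here. Each round sells a single item, and later bids are arbitrary functions of the history, so one bidder can move every later price. A bidder also pays his bid, so he has to guess a price that may change from round to round. If types are correlated, he does not even know which good to aim for.

In this paper we prove asymptotic efficiency in spite of these obstacles. We start from two ideas in [18]. The first is *bluffing*, used there for matching markets: a deviating bidder imitates another type until his target comes up. The second is used there for matroids: if only winners and prices are announced, a deviation is invisible for as long as it loses.

When participation is uncertain, the two ideas combine. A bidder can imitate an *absent* bidder. This bluff costs nothing, and he can keep it up while placing any number of losing bids. We let him pick a random starting time and raise his bid gradually from zero to his value, over about $\sqrt k$ copies. We call this a *ramp*. Whatever the prices are, a ramp does almost as well as buying at their average. The prices may depend heavily on the absence of one bidder, but we show that they cannot do so for most of the $k$ bidders who should receive a good. So bidders do almost as well as price takers, and efficiency follows.

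### 1.1 Our Results

There are $m$ goods with $k$ copies each. Every bidder is independently absent with probability $\delta$, nobody is told who is absent, and losing bids are never disclosed. Our guarantees hold for every Bayes-Nash equilibrium, and hence for every perfect Bayesian or sequential equilibrium. They need no symmetry, no bounds on values and no restriction on overbidding. The seller does not need to know the prior.

**Matching markets.** In Section 3 bidders are unit-demand, and the winner and the price are announced after each round. With independent types and any order of sale, every equilibrium obtains at least a fraction
$$1-\frac{2}{\sqrt k}-\frac{1}{2\sqrt{\delta k}}$$
of the optimal welfare (Theorem 3.2). The bound does not depend on the number of goods or bidders. For $\delta=1/2$ there are markets in which every strategy profile loses an $\Omega(1/\sqrt k)$ fraction (Theorem 3.5).

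**Correlated types.** If the goods are sold in rotation, the same bound holds for arbitrarily correlated types, with $4\sqrt{\ln(m+1)/k}$ in place of $2/\sqrt k$ (Theorem 3.3). This reverses the usual comparison with simultaneous auctions. We give a market with three goods in which simultaneous item auctions obtain at most $8/9+o(1)$ of the optimum, whatever the payment rule and the strategies (Theorem 3.6).

**Combinatorial markets.** In Section 4 bidders have arbitrary monotone valuations and want at most $d$ distinct goods. A bidder's first purchase can now expose him to retaliation. So the seller delays announcements and secretly withholds a small random fraction of the copies. With independent types the relative loss is $O(d^{5/4}k^{-1/4}+d/\sqrt{\delta k})$ (Theorem 4.2). With correlated types, $n$ bidders and supply spread evenly over time, it is $O(d^{3/2}\sqrt{\log(2nm)}\,k^{-1/6}+d/\sqrt{\delta k})$ (Theorem 4.4). We do not claim that these two rates are optimal.

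Some uncertainty about participation is necessary (Theorem 2.1), but the seller can create it himself (Corollary 3.4). We do not know whether hiding the losing bids is necessary.

### 1.2 Related Work

Milgrom and Weber [12] analyzed symmetric equilibria of sequential auctions for identical items. Paes Leme, Syrgkanis and Tardos [14] introduced the price of anarchy of sequential auctions under full information. The Bayesian bound of [18] was placed in the smoothness framework in [19], and Nguyen [13] states a bound of 2 for perfect Bayesian equilibria. Feldman, Lucier and Syrgkanis [7] proved linear lower bounds for a mix of additive and unit-demand bidders; see also Hassidim and Mansour [10]. We know of no earlier result in which the Bayes-Nash price of anarchy of a sequential item auction for heterogeneous goods tends to 1.

The closest work concerns large *one-shot* auctions. Swinkels [17] proved asymptotic efficiency for a single good under demand or supply uncertainty. Feldman, Immorlica, Lucier, Roughgarden and Syrgkanis [6] proved it for simultaneous uniform price auctions with combinatorial valuations that are independent and bounded. We take the model of random absences from these papers. Theorem 3.6 is a version of the search friction that [6] exhibits under supply uncertainty. Hartline, Shah and von Allmen [9] study the one-shot first price auction with large supply. Correlation is known to hurt simultaneous item auctions [5] and large pay-as-bid auctions [11].

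Satterthwaite and Shneyerov [16] prove convergence to competition in a dynamic market for one good, with a continuum of traders in steady state. Bergemann and Hörner [2] show that minimal disclosure promotes efficiency in infinitely repeated first price auctions with patient bidders. The principle that noise limits the average influence of a player appears in [1, 8, 15], and Lemmas 2.2 and 4.1 are in that spirit. Lemma 4.3 is a variant of multi-scale online learning [3] with very small regret to one designated action, as in [4]. We prove it for completeness.

## 2 An Illustrative Example and Preliminaries

We begin with an example showing that a large supply is not enough by itself. It is essentially the three-item example of [14], copied $k$ times. There are three goods with $k$ copies each. All copies of $A$ are sold first, then those of $B$, then those of $C$. The bidders are unit-demand and form three groups:

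- $X$ has $k$ bidders, who value $A$ and $C$ at 1.
- $Y$ has $k$ bidders, who value $B$ and $C$ at 1.
- $Z$ has $k+1$ bidders, who value $B$ at 1.

All other values are zero, and the optimal welfare is $3k$. The following theorem is proved in Appendix A.

**Theorem 2.1.** *Suppose that all bidders are present and that ties favor $Y$ over $Z$. For every $k$, this game has a subgame perfect equilibrium without overbidding whose welfare is $2k$.*

In this equilibrium nobody bids on $A$, group $Y$ buys $B$ at price 1, and group $X$ gets $C$ for free. A member of $Y$ would like to wait for $C$ too. If he does, everyone sees that $k+1$ bidders remain for $k$ copies, and the price of $C$ jumps to 1.

Now suppose that each bidder might be absent. A member of $Y$ who keeps quiet looks like one who never came, and he can buy $C$ at the price that prevails without him. We will show that deviations of this kind rule out every substantially inefficient equilibrium.

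### 2.1 The Auction Game

There are $n$ bidders and $m$ goods, with $k$ copies of each good. One copy is sold per round, in an order that is fixed and known in advance. In each round a bidder either submits a nonnegative bid or abstains. The highest bidder wins and pays his bid, with ties broken by a fixed priority order. An unsold copy has price 0.

Bidder $i$ has a private type $\theta_i$. It determines a monotone valuation $v_i$ on sets of goods, with $v_i(\emptyset)=0$, and it may also contain signals about other types. A second copy of the same good is worth nothing. Bidders have **demand $d$** if every set of goods has a subset of size at most $d$ with the same value. A **bundle** is a set of at most $d$ goods. Unit demand is the case $d=1$, where we write $v_{ij}=v_i(\{j\})$. We put $v_i^*=\max_S v_i(S)$. Utility is value minus payments.

The profile $\theta$ is drawn from a commonly known distribution. Each bidder is **absent** with probability $\delta\in(0,1)$, independently of the types and of the other bidders. We write $a_i=1$ if $i$ is absent and $a_i=0$ otherwise. An absent bidder abstains in every round, and nobody is told who is absent.

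A bidder always learns at once whether he has won. The seller announces winners and prices, immediately in Section 3 and with a delay in Section 4. He announces nothing about the losers.

Fix the types, absences and random choices of everyone except $i$. We call the resulting play with $i$ absent his **silent run**. Our rules have the following consequence.

> **Invisibility.** Whatever bidder $i$ does, the other bidders bid as in his silent run up to and including the first round that he wins.

An **equilibrium** is a Bayes-Nash equilibrium of the normal form of this game, possibly in mixed strategies.

### 2.2 Efficiency and Price Taking

For each $(\theta,a)$, fix an allocation of bundles $S_i^*$ to the present bidders that maximizes welfare, and let $S_i^*=\emptyset$ for the absent ones. Let $SW_{\rm Opt}$ be its expected welfare, which we assume is finite. Let $SW_{\rm Eq}$ be the expected welfare of a given equilibrium. The price of anarchy is the supremum of $SW_{\rm Opt}/SW_{\rm Eq}$.

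Let $P_j$ be the average price of the $k$ copies of good $j$ in equilibrium play, so that the revenue is $k\sum_jP_j$. Throughout we write
$$\gamma=\frac{1}{2\sqrt{\delta k}}.$$
The first lemma says that a price cannot react much to the absence of a typical bidder.

**Lemma 2.2.** *Let $I$ be a fixed set of at most $k$ bidders, and let $c_i\ge0$ be constants. For every random variable $P\ge 0$, however it depends on the absences,*
$$\sum_{i\in I}\mathbb E\big[\min\{P,c_i\}\mid a_i=1\big]\le k\,\mathbb E[P]+\gamma\sum_{i\in I}c_i .$$

**Proof:** For $x\ge0$ let $I_x=\{i\in I:c_i>x\}$ and $N_x=\sum_{i\in I_x}a_i/\delta$. Conditioning on $a_i=1$ is the same as weighting by $a_i/\delta$. So the left side equals
$$\mathbb E\int_0^P N_x\,dx\ \le\ k\,\mathbb E[P]+\int_0^\infty \mathbb E(N_x-k)^+\,dx .$$

Let $M_r$ be a sum of $r$ independent copies of $a_1/\delta$, and let $f(r)=\mathbb E(M_r-k)^+$. The summands are nonnegative and $(\cdot-k)^+$ is convex, so the increments $f(r+1)-f(r)$ are nondecreasing. Also $f(0)=0$. Hence for $r\le k$,
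$$f(r)\le\frac rk f(k)=\frac r{2k}\,\mathbb E|M_k-k|\le\frac r{2k}\sqrt{k/\delta}=\gamma r .$$
The last integral is therefore at most $\gamma\int_0^\infty|I_x|\,dx=\gamma\sum_{i\in I} c_i$. ∎

We will compare deviations with the **price-taking utility**
$$W_i(S)=v_i(S)-\sum_{j\in S}\mathbb E\big[\min\{P_j,v_i(S)\}\mid\theta,\ a_i=1\big].$$
Up to truncation, this is what $i$ would get by buying $S$ at the average prices of his silent run. In the next lemma $e_i(S)\ge0$ is an error term that depends only on $v_i$ and $S$.

**Lemma 2.3.** *Fix an equilibrium, and suppose that one of the following holds for every present bidder $i$.*

*(a) Types are independent, and for every bundle $S$ he has a strategy whose expected utility given $\theta_i$ is at least $\mathbb E[W_i(S)\mid\theta_i]-e_i(S)$.*

*(b) He has one strategy whose expected utility given $\theta$ is at least $W_i(S)-e_i(S)$, for every $\theta$ and every bundle $S$, including $S=\emptyset$.*

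*If the same alternative holds for all bidders, then*
$$SW_{\rm Eq}\ \ge\ (1-d\gamma)\,SW_{\rm Opt}-\mathbb E\sum_{i:\,a_i=0}e_i(S_i^*).$$

**Proof:** We introduce a second profile $(\theta',a')$ with the same distribution as $(\theta,a)$. In case (a) it is an independent copy. In case (b) we take $\theta'=\theta$ and let $a'$ be an independent copy of $a$. Let $S_i'$ be the optimal bundles for this profile and $c_i=v_i'(S_i')$ their values. Let $e_i'$ be the corresponding error terms, and let $U_i$ be the ex ante equilibrium utility of $i$. We claim that
$$U_i\ge\mathbb E\Big[(1-a_i')\Big(c_i-e_i'(S_i')-\sum_{j\in S_i'}\mathbb E\big[\min\{P_j,c_i\}\mid\theta',a',\ a_i=1\big]\Big)\Big].\tag{1}$$

In case (a), bidder $i$ can sample types and absences for the others, as in [6, 18]. He computes his own optimal bundle in the sampled market and plays the strategy for that bundle. The distribution of his silent run does not depend on his type or on the sample, so this deviation gives (1). In case (b) he plays the given strategy, and we apply its guarantee with $S=S_i'$.

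Now condition on $(\theta',a')$. In both cases the $a_i$ are still independent with mean $\delta$. Apply Lemma 2.2 to each good $j$, with $I=\{i:j\in S_i'\}$ and $P=P_j$. Each bidder lies in at most $d$ of these sets. So the price terms in (1), summed over $i$, are at most the expected revenue plus $d\gamma\, SW_{\rm Opt}$. The lemma follows because welfare is total utility plus revenue. ∎

Our results also apply when bids must be multiples of a unit $\zeta$, in which case equilibria exist for finite type spaces. Rounding the bids in our deviations down has at most the effect of raising every price by $\zeta$. This subtracts $mk\zeta$ from each welfare guarantee.

## 3 Sequential Auctions for Matching Markets

In this section bidders are unit-demand, and the winner and the price are announced after every round.

### 3.1 Bayes-Nash Price of Anarchy

We say that a set $J$ of goods is **sold in rotation** if its rounds split into $k$ consecutive *days*, each containing one copy of every good in $J$. The order within a day is arbitrary. A single good is always sold in rotation.

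Fix such a set $J$, a bidder $i$, and utility levels $u_1>\dots>u_L>0$ with $L\le k$. The **ramp** is the following strategy. The bidder draws $\sigma$ uniformly from $\{0,\dots,k-L\}$. On day $\sigma+\ell$, for $\ell=1,\dots,L$, he bids $v_{ij}-u_\ell$ on every good $j\in J$ for which this is positive. He abstains in all other rounds, and he stops after his first win.

Write $\langle y\rangle$ for the largest level strictly below $y$, or 0 if there is none. Let $p_{js}$ be the price of good $j$ on day $s$ of the silent run.

**Lemma 3.1.** *The ramp never has negative utility. For every silent run and every $j\in J$, its utility averaged over $\sigma$ is at least*
$$\frac1k\sum_{s=1}^k\big\langle(v_{ij}-p_{js})^+\big\rangle-\frac Lk\,v_{ij}.$$

**Proof:** A win on day $\sigma+\ell$ gives utility exactly $u_\ell$, which proves the first claim.

Put $y_s=(v_{ij}-p_{js})^+$ and $u_{L+1}=0$. Suppose that $y_{\sigma+\ell}>u_\ell$. By invisibility, the bidder wins good $j$ on day $\sigma+\ell$ unless he has won earlier. Either way his utility is at least $u_\ell$. His utility is therefore at least
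$$\sum_{\ell=1}^L(u_\ell-u_{\ell+1})\,\mathbf 1[y_{\sigma+\ell}>u_\ell].$$

For fixed $\ell$, the day $\sigma+\ell$ is uniform on a set that omits fewer than $L$ of the $k$ days. Hence
$$\Pr_\sigma[y_{\sigma+\ell}>u_\ell]\ \ge\ \frac1k\sum_{s=1}^k\mathbf 1[y_s>u_\ell]-\frac Lk\,\mathbf 1[v_{ij}>u_\ell].$$
Multiply by $u_\ell-u_{\ell+1}$ and sum over $\ell$. The claim follows because $\sum_\ell(u_\ell-u_{\ell+1})\mathbf 1[y>u_\ell]=\langle y\rangle\le y$ for $y\ge0$. ∎

The lemma assumes nothing about the price sequence, and the ramp does not look at the prices. We will combine it with the convexity bound
$$\frac1k\sum_{s}(v_{ij}-p_{js})^+\ \ge\ v_{ij}-\min\{P_j,v_{ij}\}.\tag{2}$$

**Theorem 3.2.** *Suppose that bidders are unit-demand with independent types, that each is absent with probability $\delta$, and that only winners and prices are announced. For every order of sale and every equilibrium,*
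$$SW_{\rm Eq}\ge\Big(1-\frac2{\sqrt k}-\frac1{2\sqrt{\delta k}}\Big)SW_{\rm Opt}.$$

**Proof:** We verify condition (a) of Lemma 2.3. For a bundle of value zero the bidder abstains. For a good $j$ with $v_{ij}>0$ he uses the ramp with $J=\{j\}$, $L=\lfloor\sqrt k\rfloor$ and $u_\ell=v_{ij}\,(L+1-\ell)/(L+1)$.

For $0\le y\le v_{ij}$ we have $\langle y\rangle\ge y-v_{ij}/(L+1)$. By Lemma 3.1 and (2), condition (a) holds with error
$$\Big(\frac1{L+1}+\frac Lk\Big)v_{ij}\le\frac{2}{\sqrt k}\,v_{ij}.$$
Over the optimal allocation these errors add up to at most $2\,SW_{\rm Opt}/\sqrt k$ in expectation. ∎

### 3.2 Correlated Types

With correlated types a bidder cannot sample his way to the right target, since the good he should buy is correlated with the prices. If the goods are sold in rotation, he does not need a target. He can ramp on all goods at once.

**Theorem 3.3.** *Suppose that bidders are unit-demand with arbitrarily correlated types, that each is absent with probability $\delta$, and that only winners and prices are announced. If the $m$ goods are sold in rotation, then every equilibrium satisfies*
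$$SW_{\rm Eq}\ge\Big(1-4\sqrt{\frac{\ln(m+1)}k}-\frac1{2\sqrt{\delta k}}\Big)SW_{\rm Opt}.$$

**Proof:** Let $\tau=\sqrt{\ln(m+1)/k}$. We may assume that $\tau\le1/4$. Let $L=\lfloor\tau k\rfloor$, and define $h$ by $(1+h)^{L+1}=m+1$. Then $h\le e^\tau-1\le 3\tau/2$.

A bidder with $v_i^*=0$ abstains. Any other bidder uses the ramp on all goods, with levels
$$u_\ell=\frac{v_i^*}m\Big((1+h)^{L+1-\ell}-1\Big),\qquad \ell=1,\dots,L .$$
The same formula gives $u_0=v_i^*$ and $u_{L+1}=0$, and $u_{\ell-1}-u_\ell=h(u_\ell+v_i^*/m)$. So for $0\le y\le v_{ij}$,
$$\langle y\rangle\ge y-h\,(v_{ij}+v_i^*/m).$$

This strategy depends only on $v_i$, and Lemma 3.1 applies to every good and every silent run. Together with (2), this gives condition (b) of Lemma 2.3 with
$$e_i(\emptyset)=0,\qquad e_i(\{j\})=(h+\tau)\,v_{ij}+h\,v_i^*/m .$$

It remains to add up the errors. The optimal allocation gives good $j$ to at most $k$ bidders. It would be feasible to give each of these bidders his favorite good instead, so the sum of their $v_i^*$ is at most the optimal welfare. Summing over the $m$ goods, the total error is at most $(2h+\tau)SW_{\rm Opt}\le4\tau\, SW_{\rm Opt}$ in expectation. ∎

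If there are no natural absences, the seller can supply them.

**Corollary 3.4.** *Suppose that all bidders are present and unit-demand, with arbitrarily correlated types. Let the seller exclude each bidder independently with probability $k^{-1/3}$, informing only that bidder. Let him sell the goods in rotation and announce only winners and prices. Then every equilibrium obtains at least a fraction $1-\frac32k^{-1/3}-4\sqrt{\ln(m+1)/k}$ of the optimal welfare of the whole population.*

**Proof:** Exclusion keeps at least a $1-k^{-1/3}$ fraction of the optimal welfare in expectation. Apply Theorem 3.3 with $\delta=k^{-1/3}$. ∎

### 3.3 Lower Bounds

We first show that the dependence on $k$ in Theorem 3.2 is optimal. The bound holds for all strategy profiles, so no refinement of equilibrium can improve it.

**Theorem 3.5.** *Let $\delta=1/2$ and let $k$ be large. There is a market with two goods and unit-demand bidders with commonly known valuations, and an order of sale, in which every strategy profile has expected welfare at most $\big(1-\frac1{17\sqrt k}\big)SW_{\rm Opt}$.*

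**Proof:** All copies of $A$ are sold before those of $B$. Group $X$ has $2k$ bidders who value both goods at 1. Group $Y$ has $k$ bidders who value only $B$, at 1. Group $Z$ has $4k$ bidders who value only $A$, at $1/2$.

Let $H$ be the number of present bidders in $X\cup Y$. With probability $1-e^{-\Omega(k)}$ we have $k\le H\le2k$ and at least $k$ members of $Z$ are present. On this event the optimal welfare is $k+H/2$.

Let $\alpha$ be the number of members of $X$ who win a copy of $A$, and let $w$ be the number of copies of $A$ won by $Y$. The welfare is at most $\alpha+(k-\alpha-w)/2+\min\{k,H-\alpha\}$. So on this event the loss is at least
$$\tfrac12\big(w+|H-\alpha-k|\big).\tag{3}$$

Fix all random choices and the absences outside $Y$. We simulate the sale of $A$ while inspecting members of $Y$ only when necessary. In each round, list the bids that all bidders would make if present, from highest to lowest, with ties ordered by priority. Go down the list until a present bidder is reached, inspecting any uninspected member of $Y$ on the way.

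Let $q$ be the total number of inspections. Each one finds a present bidder with probability $1/2$, and that bidder wins a copy of $A$. Hence $\mathbb E[w]\ge\mathbb E[q]/2$. Given the results of the inspections, $\alpha$ is determined, and $H$ is a constant plus a $\mathrm{Bin}(k-q,1/2)$ variable.

If $D,D'$ are independent $\mathrm{Bin}(r,1/2)$ variables, Khintchine's inequality gives $\mathbb E|D-D'|\ge\sqrt r/2$. So $\mathbb E|D-c|\ge\sqrt r/4$ for every constant $c$. The expectation of (3) is therefore at least
$$\tfrac12\,\mathbb E\big[q/2+\sqrt{k-q}/4\big]\ge\sqrt k/8 .$$
The exceptional event contributes only $O(k)e^{-\Omega(k)}$, and $SW_{\rm Opt}\le2k$. ∎

Next we compare with selling everything at once. A *simultaneous item auction* collects all bids at the same time. It then allocates to the highest bids, with either one $k$-unit auction per good or one auction per copy. The payment rule is arbitrary, so uniform price and pay-as-bid auctions are included.

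**Theorem 3.6.** *Let $\delta=1/2$. There are markets with three goods and correlated unit-demand bidders in which every strategy profile of every simultaneous item auction has expected welfare at most $(8/9+O(1/\sqrt k))\,SW_{\rm Opt}$.*

**Proof:** There are $4k$ flexible bidders who value every good at 1. There are also $2k$ specialists, who all value the same uniformly random good $j_0$ at 1 and the other goods at 0. The flexible bidders know nothing about $j_0$. In expectation $2k$ flexible bidders and $k$ specialists are present, and $SW_{\rm Opt}=3k-O(\sqrt k)$.

Let $T_j$ be the set of flexible bidders who would win good $j$ if the specialists' bids were deleted. These sets have size at most $k$ and are independent of $j_0$. Restoring the deleted bids can only remove flexible winners. So the welfare is at most $k+|\bigcup_{j\ne j_0}T_j|$.

A bidder who lies in $c=0,1,2,3$ of the sets is in this union with probability $0,\frac23,1,1$ respectively. In each case this is at most $(1+c)/3$. Summing over the present flexible bidders, the union has expected size at most $(2k+3k)/3$. The expected welfare is thus at most $8k/3$. ∎

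By Theorem 3.3, selling the same goods in rotation obtains a $1-O(1/\sqrt k)$ fraction of the optimum in every equilibrium.

## 4 Sequential Auctions for Combinatorial Markets

We now allow arbitrary monotone valuations with demand $d$.

### 4.1 Inefficiency with Public Winners

A bidder who needs two goods becomes visible when he buys the first. Take $k\ge2$ bidders and $\delta\le1/2$. Each bidder has an additive valuation, with value 1 for $A$ and 2 for $B$, and all copies of $A$ are sold first. Everyone abstains on $A$ and bids 0 on $B$ until he wins a copy. If someone else has bought $A$, he instead bids 2 on every copy of $B$.

Following this strategy gives utility 2, and buying $A$ gives at most $1+2\delta^{k-1}\le2$. So this is a Bayes-Nash equilibrium, sustained by a threat that is not credible. It obtains $2/3$ of the optimum for every $k$. A guarantee for all Bayes-Nash equilibria therefore needs a different disclosure policy.

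In the **sealed auction with $R$ seasons**, the rounds are split into $R$ consecutive seasons. Each season offers $K=k/R\ge16d$ copies of every good, in any fixed order. Two rules change.

1. During a season a bidder learns only whether he himself has won. Winners and prices are announced when the season ends.
2. Each copy is secretly and independently withheld with probability $\eta=(d/K)^{1/4}\le 1/2$. Its auction takes place as usual, but every bidder loses.

The benchmark $SW_{\rm Opt}$ still uses all $k$ copies. The purpose of the second rule is that a bidder who is outbid by a deviator sees exactly what he would see if the copy had been withheld.

### 4.2 Bayes-Nash Price of Anarchy

Let $P_j^r$ be the average price of good $j$ in season $r$.

**Lemma 4.1.** *Let $S$ be a bundle and $V=v_i(S)$. Suppose that bidder $i$ has abstained before season $r$. Condition on the types, on the absences and random choices of the other bidders, and on the earlier seasons. There is a strategy for season $r$, depending only on $S$ and $V$, with expected utility at least*
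$$(1-6d\eta)\,V-\sum_{j\in S}\mathbb E\big[\min\{P_j^r,V\}\big],$$
*where the prices are those of the silent run.*

**Proof:** We may assume that $V>0$. Let $L=\lfloor1/\eta\rfloor$. Since $d/K=\eta^4$, we have $L/K\le\eta^3\le\eta/4$.

The bidder runs a separate ramp for each $j\in S$. He draws $\sigma_j$ uniformly and independently from $\{0,\dots,K-L\}$. For $\ell=1,\dots,L$ he bids $\ell V/(L+1)$ on copy $\sigma_j+\ell$ of good $j$ in this season, until he wins a copy of $j$. We call these $L$ rounds the *window* of the ramp. He abstains in all other rounds.

*What the others see.* For each round $t$ of the season, put $z_t=1$ if the copy is withheld or won by $i$, and $z_t=0$ otherwise. Another bidder wins round $t$ exactly when he is the highest of the others and $z_t=0$. So the others' bids in round $t$ are fixed functions of the earlier bits.

For $T\subseteq S$, let $Q^T$ be the distribution of $z$ when $i$ runs only the ramps for the goods in $T$. Then $Q^\emptyset$ describes the silent run, and its bits are independent with mean $\eta$. We claim that the total variation distance satisfies
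$$d_{TV}(Q^T,Q^\emptyset)\le3.5\,\eta .\tag{4}$$

*The likelihood ratio.* Fix a good $j$ and a start $\sigma$. Call a round of the window *eligible* if the scheduled bid would beat the other bidders. This is determined by the earlier bits. Let $G$ be the number of eligible rounds that precede the first eligible round with $z_t=0$, or the number of all eligible rounds if there is no such round.

The ramp is consistent with $z$ in two ways. It may win one of these $G$ rounds. That round then has probability $1-\eta$ of producing its bit, instead of $\eta$. Or it may never win, which requires every eligible round to have $z_t=1$ and changes no probability. Define
$$\Lambda_{j,\sigma}(z)=G\,\frac{1-\eta}\eta+\mathbf 1[\text{every eligible round has }z_t=1],$$
and let $\Lambda_j$ be the average of $\Lambda_{j,\sigma}$ over $\sigma$. Different ramps use different rounds and independent starts, so
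$$Q^T(z)=Q^\emptyset(z)\prod_{j\in T}\Lambda_j(z).$$

*Its variance.* Fix $j\in T$ and work under $Q^{T\setminus j}$. Each bit of good $j$ equals 1 with probability $\eta$ given the earlier bits. Hence $\Pr[G\ge g]\le\eta^g$, and
$$\mathbb E[G^2]\le\sum_{g\ge1}(2g-1)\eta^g=\frac{\eta(1+\eta)}{(1-\eta)^2}\le6\eta .$$
Since $\Lambda_{j,\sigma}\le\max\{1,G/\eta\}$, we get $\mathbb E[\Lambda_{j,\sigma}^2]\le1+6/\eta$.

The variable $\Lambda_{j,\sigma}$ is the density, with respect to $Q^{T\setminus j}$, of the distribution of $z$ given $\sigma_j=\sigma$. These two distributions agree before the window. So $\Lambda_{j,\sigma}$ has conditional mean 1 given the bits before its window. It is also determined by the end of its window. It follows that disjoint windows give uncorrelated variables.

Each window meets fewer than $2L$ windows, and there are at least $K/2$ windows. Therefore
$$\mathbb E_{Q^{T\setminus j}}[\Lambda_j^2]\le1+\frac{24L}{\eta K}.$$
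By Jensen's inequality,
$$\mathrm{KL}(Q^T\|Q^\emptyset)=\sum_{j\in T}\mathbb E_{Q^T}[\ln\Lambda_j]\le\sum_{j\in T}\ln\mathbb E_{Q^{T\setminus j}}[\Lambda_j^2]\le\frac{24\,dL}{\eta K}\le24\eta^2 .$$
Pinsker's inequality bounds the total variation distance by $\sqrt{12}\,\eta$, which proves (4).

*The cost.* Let $C_j$ be the bidder's payment for good $j$ if he wins it, and $C_j=V$ otherwise. His utility is at least $V-\sum_{j\in S}C_j$, whether or not all the ramps succeed. Moreover,
$$C_j=\frac V{L+1}\Big(1+\sum_{\ell=1}^L\mathbf 1[\text{ramp }j\text{ has not won by step }\ell]\Big).$$

Compare with the run in which ramp $j$ is removed and all other randomness is unchanged. That run is independent of $\sigma_j$. Let $p_1,\dots,p_K$ be its prices for good $j$. The two runs agree until ramp $j$ wins. So if it has not won by step $\ell$, then copy $\sigma_j+\ell$ is withheld or $p_{\sigma_j+\ell}\ge\ell V/(L+1)$. Averaging over $\sigma_j$ gives
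$$\begin{aligned}\mathbb E[C_j]&\le\frac V{L+1}+\eta V+\mathbb E\Big[\frac1{K-L+1}\sum_{s=1}^K\min\{p_s,V\}\Big]\\&\le2\eta V+\frac{2L}K\,V+\mathbb E_{Q^{S\setminus j}}\big[\min\{P_j^r,V\}\big].\end{aligned}$$

Whenever $i$ does not bid on $j$, the average $P_j^r$ is the same function of $z$. By (4), replacing $Q^{S\setminus j}$ by $Q^\emptyset$ costs at most $3.5\eta V$. Also $2L/K\le\eta/2$. Thus
$$\mathbb E[C_j]\le6\eta V+\mathbb E_{Q^\emptyset}[\min\{P_j^r,V\}].$$
Summing over $j\in S$ completes the proof. ∎

**Theorem 4.2.** *Suppose that bidders have demand $d$ and independent types, and that each is absent with probability $\delta$. In the sealed auction with one season and any order of sale, every equilibrium satisfies*
$$SW_{\rm Eq}\ge\Big(1-6d\Big(\frac dk\Big)^{1/4}-\frac d{2\sqrt{\delta k}}\Big)SW_{\rm Opt}.$$

**Proof:** Lemma 4.1 gives condition (a) of Lemma 2.3 with $e_i(S)=6d\eta\,v_i(S)$. ∎

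### 4.3 Correlated Types

With complements, a bidder cannot safely ramp on all goods at once. Instead we let him watch the early seasons and learn which bundle to buy. The learning rule needs two properties. Its regret with respect to a bundle must scale with the value of that bundle. Its regret with respect to buying nothing must be tiny, since most bidders may receive nothing in the optimum.

**Lemma 4.3.** *Let $\mathcal S$ be a finite nonempty set of actions with ranges $c_S>0$, and let $0<\beta\le1/2$ and $0<\pi\le1$. Gains $g_{r,S}\in[-c_S,c_S]$ are revealed after each step $r=1,\dots,R$. There is an online rule that chooses vectors $x_r\ge0$ with $\sum_Sx_{r,S}\le1$ and guarantees*
$$\sum_r x_r\cdot g_r\ \ge\ \max\Big\{0,\ \max_S\Big[\sum_rg_{r,S}-c_S\Big(\beta R+\frac{\ln(1/\pi)}\beta\Big)\Big]\Big\}-\frac\pi\beta\sum_Sc_S .$$

**Proof:** Let $F_{r,S}=\sum_{r'\le r}(g_{r',S}-\beta c_S)$, and define
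$$\Phi_r=\min_{\lambda\ge0}\Big[\lambda+\sum_S\frac{\pi c_S}\beta\,e^{\beta(F_{r,S}-\lambda)/c_S}\Big].$$
At step $r$, take the minimizer $\lambda$ for $\Phi_{r-1}$ and set $x_{r,S}=\pi e^{\beta(F_{r-1,S}-\lambda)/c_S}$. The first order condition gives $\sum_Sx_{r,S}\le1$.

Use the same $\lambda$ to bound $\Phi_r$. Since $e^{y-\beta^2}\le e^{y-y^2}\le1+y$ for $|y|\le\beta$,
$$\Phi_r-\Phi_{r-1}\le\sum_S\frac{c_S}\beta\,x_{r,S}\big(e^{\beta g_{r,S}/c_S-\beta^2}-1\big)\le x_r\cdot g_r .$$
So the total gain is at least $\Phi_R-\Phi_0$.

Taking $\lambda=0$ shows that $\Phi_0\le(\pi/\beta)\sum_Sc_S$. Clearly $\Phi_R\ge0$. Finally, keeping only the term for $S$ and using $\pi e^y\ge y+\ln\pi$ gives $\Phi_R\ge F_{R,S}-(c_S/\beta)\ln(1/\pi)$. ∎

**Theorem 4.4.** *Suppose that the $n$ bidders have demand $d$ and arbitrarily correlated types, and that each is absent with probability $\delta$. In the sealed auction with $R$ seasons, every equilibrium satisfies*
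$$SW_{\rm Eq}\ge\Big(1-6d\Big(\frac{dR}k\Big)^{1/4}-2d\sqrt{\frac{1+\ln(nm^d)}R}-\frac d{2\sqrt{\delta k}}\Big)SW_{\rm Opt}.$$

**Proof:** Put $\pi=1/(nm^d)$ and $\beta=\sqrt{(1+\ln(1/\pi))/R}$. We may assume that $\beta\le1/2$ and $6d\eta\le1$, since otherwise the bound is trivial.

A bidder with $v_i^*=0$ abstains. For any other bidder $i$, let $\mathcal S$ be the set of bundles of positive value, so that $|\mathcal S|\le m^d$. Using the prices of his silent run, define
$$g_{r,S}=(1-6d\eta)\,v_i(S)-\sum_{j\in S}\min\{P_j^r,v_i(S)\},\qquad c_S=d\,v_i(S).$$
Then $|g_{r,S}|\le c_S$.

The bidder picks a season $r$ uniformly at random and abstains until it begins. The announcements so far are those of his silent run, so he can compute the vector $x_r$ of Lemma 4.3. With probability $x_{r,S}$ he plays the strategy of Lemma 4.1 for bundle $S$. With the remaining probability he does nothing.

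The vector $x_r$ is determined by the earlier seasons, and Lemma 4.1 holds conditionally on them. So his expected utility given $\theta$ is at least
$$\mathbb E\Big[\frac1R\sum_rx_r\cdot g_r\ \Big|\ \theta,\ a_i=1\Big].$$
By concavity, $\frac1R\sum_r\min\{P_j^r,v_i(S)\}\le\min\{P_j,v_i(S)\}$. Lemma 4.3 now gives condition (b) of Lemma 2.3 with
$$e_i(S)=d\Big(6\eta+\beta+\frac{\ln(1/\pi)}{\beta R}\Big)v_i(S)+\frac{d\,v_i^*}{n\beta R}.$$
Bundles of value zero are covered by the term 0 in the maximum.

For every present bidder, $v_i^*$ is at most the optimal welfare. So the expected total error is at most
$$d\Big(6\eta+\beta+\frac{1+\ln(1/\pi)}{\beta R}\Big)SW_{\rm Opt}=d\,(6\eta+2\beta)\,SW_{\rm Opt}.$$
Substituting into Lemma 2.3 proves the theorem. ∎

Taking $R=\lceil k^{1/3}\rceil$ gives a relative loss of $O\big(d^{3/2}\sqrt{\log(2nm)}\,k^{-1/6}+d/\sqrt{\delta k}\big)$. If $R$ does not divide $k$, the seller discards fewer than $R$ copies of each good. This lowers the optimum by at most a $dR/k$ fraction, because a random choice of discarded copies affects any given bundle with at most that probability. For fixed $d$ and $\delta$, the price of anarchy therefore tends to 1 whenever $\log(nm)=o(k^{1/3})$.

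## Appendix A: Proof of Theorem 2.1

Call a bidder *unserved* if he holds no copy of a good that he values. The strategies depend only on the round and on the set of unserved bidders, which is public. Every bidder abstains except as follows.

- In a round for $B$, the unserved members of $Z$ bid 1. If more than $k$ members of $X\cup Y$ are unserved, the unserved member of $Y$ with the lowest index also bids 1. We call him *designated*. He exists because $|X|=k$.
- In a round for $C$, the unserved members of $X\cup Y$ bid 1 if they outnumber the remaining copies, including the current one. Otherwise they bid 0.

On the equilibrium path, $Y$ buys all copies of $B$ and $X$ gets all copies of $C$, so the welfare is $2k$. From any history, following the strategies gives every bidder a nonnegative continuation utility. It suffices to check one-shot deviations by unserved bidders, since served bidders have nothing left to gain.

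*Rounds for $C$.* If the unserved members of $X\cup Y$ do not outnumber the remaining copies, each of them gets a copy for free, which is optimal. Otherwise at least two of them bid 1. They continue to outnumber the remaining copies whatever happens in this round, so nobody can get positive utility. Members of $Z$ have no value for $C$.

*Rounds for $B$.* At least two members of $Z$ are unserved, so winning costs at least 1 and gives continuation utility at most 0. A bidder who is not due to win can change the outcome only by winning, so he cannot gain. A member of $Z$ can never buy $B$ below price 1. If the designated bidder gives up the current copy, it goes to $Z$ and he remains designated. He then buys the next copy of $B$ at price 1 or, if none is left, faces price 1 for $C$. His utility is 0 in every case.

*Rounds for $A$.* At most $2k$ members of $X\cup Y$ are unserved when these rounds end. The rounds for $B$ reduce this number to at most $k$. So every unserved member of $X$ gets $C$ for free, which is optimal. If anyone else buys $A$, the set of unserved bidders does not change, so he gains nothing. ∎
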